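# On Optimal Smoothness for Non-Clairvoyant Scheduling with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothness of an algorithm with predictions is its competitive ratio as a function of the multiplicative prediction error $\eta\ge1$. For total completion time on a single machine, Zhao and Zomaya gave an $\eta^2$-smooth algorithm and a lower bound of $\eta$ for small errors. Ayalon and Cohen lowered the upper bound to $\eta$.

We give a deterministic algorithm that does not know $\eta$ and has smoothness at most $\min\{\eta,\sqrt{2\eta}+O(1)\}$. We also prove that every deterministic algorithm that is optimal for errors up to $2$ has smoothness at least $\sqrt{2\eta}$ at all larger errors. For randomized algorithms that know $\eta$, we place the optimal smoothness between $2-O(\eta^{-4}\log^2\eta)$ and $2-\Omega(\eta^{-4})$. For makespan on identical machines with restarts, we show that the optimal deterministic smoothness is exactly $\eta^2$ when $\eta^2\le7/6$ and exactly $\min\{1+\eta^2/3,2\}$ when $\eta^2\ge2$.

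## 1 Introduction

A non-clairvoyant scheduler learns the size of a job only by finishing it. Predicted sizes can replace some of the missing information, but their quality is usually unknown too. A scheduler should therefore be judged by its performance across all error levels. Zhao and Zomaya (2026) formalized this as *smoothness* and bounded it for three scheduling problems. Their bound for uniformly-related machines is asymptotically tight. This paper improves their results for the other two problems.

**Single machine scheduling to minimize the total completion time.** Zhao and Zomaya showed that *Shortest Predicted Job Size First (SPJF)* is $\eta^2$-smooth. For deterministic algorithms, they proved lower bounds of $\eta$ for $\eta\le1.835$ and of $2$ for $\eta>1+\sqrt3$. Ayalon and Cohen (2026) then showed that the exact ratio of SPJF is $\eta$, and that no deterministic non-preemptive algorithm does better. Thus SPJF is optimal for small errors, while the $2$-competitive Round-Robin is optimal for large ones.

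This leaves two questions. How well can one algorithm do at large errors if it must be optimal at small ones? Does the lower bound of $2$ survive randomization? We answer the first up to an additive constant. The answer to the second is no, and we determine the gain from randomization up to a factor $O(\log^2\eta)$.

**Parallel machines scheduling to minimize the makespan.** Zhao and Zomaya proved a lower bound of $2-O(\eta^{-2})$ and an upper bound of $\min\{\eta^2+\epsilon,2\}$. These differ at every $\eta>1$, and they left closing the gap as an open problem. We close it outside the interval $7/6<\eta^2<2$.

**Technical contributions.**

- For each $a\in[1,2]$, consider the deterministic single-machine algorithms that are optimal for errors up to $a$. Their best smoothness at $\eta>a$ lies between $\sqrt{a\eta}$ and $\sqrt{a\eta}+1$. The growth rate $\sqrt{2\eta}+O(1)$ is attainable without ever exceeding the guarantee of SPJF (Theorems 4.1 and 4.2).
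- Randomization beats $2$ at every finite error, but only by $\eta^{-4}$ up to logarithmic factors (Theorem 4.3).
- For makespan, we give two adversaries that withstand restarts. They show that $\eta^2$ is optimal for small errors, and that predictions give no worst-case advantage to deterministic algorithms once $\eta\ge\sqrt3$ (Theorem 5.1).

## 2 Preliminaries

There are $n$ jobs, all available at time $0$. Job $J_j$ has a size $p_j^*>0$, revealed at its completion, and a prediction $p_j>0$, known from the start. The error and the size ratio of an instance $I$ are
$$\eta(I)=\max_j\max\{p_j/p_j^*,\,p_j^*/p_j\},\qquad P(I)=\frac{\max_jp_j^*}{\min_jp_j^*}.$$

On a single machine, preemption is free and the objective is the total completion time. On identical machines, the number $m$ of machines is part of the input and the objective is the makespan. There, a running job may be cancelled and restarted on any machine, losing its progress.

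We write $A(I)$ for the cost of algorithm $A$ and $Opt(I)$ for the offline optimum. For a randomized algorithm, $A(I)$ is the expected cost on an instance fixed in advance. *Shortest Elapsed Time First (SETF)* shares the machine equally among the unfinished jobs that have received the least processing.

### Related works

Motwani et al. (1994) proved that $2$ is the optimal ratio for total completion time without predictions, even with randomization. We use their pairwise delay accounting, and our randomized lower bound modifies their exponential instance. Purohit et al. (2018) introduced predictions to this problem. Azar et al. (2021; 2022) studied multiplicative errors for flow time, including algorithms that do not know the error.

Wei and Zhang (2020) showed that consistency $1$ rules out bounded robustness. Benomar and Perchet (2026) determined the deterministic consistency–robustness frontier, and Li et al. (2026) obtained near-optimal bounds for every $n$. That frontier compares perfect predictions with arbitrary ones, whereas our trade-off compares two finite error levels. We borrow two devices from this line of work: falling back to equal sharing after detecting an error, and ending jobs early to attack an algorithm. Benomar and Perchet also decompose costs into layers, as we do in Lemma A.1.

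For makespan, Bampis et al. (2023) gave the first bounds in terms of $\eta$. Chen and Tan (2025) tightened them in the non-preemptive and preemptive models. Achugbue and Chin (1981) studied list scheduling on jobs of similar sizes, where its ratio approaches $5/3$ and $2$ for size ratios $2$ and $3$. The restart model goes back to Shmoys et al. (1995).

## 3 Consistency, robustness, and smoothness

We use the metrics of Zhao and Zomaya (2026), specialized to the multiplicative error.

**Definition 3.1.** Let $\mathcal I_c=\{I:\eta(I)=1\}$ and $\mathcal I_s=\{I:1<\eta(I)<\sqrt{P(I)}\}$, and let $\mathcal I_r$ contain all other instances. The consistency and robustness of $A$ are the suprema of $A(I)/Opt(I)$ over $\mathcal I_c$ and $\mathcal I_r$. For $\eta>1$, its smoothness is
$$s_A(\eta)=\sup_{I\in\mathcal I_s,\ \eta(I)\le\eta}\frac{A(I)}{Opt(I)}.$$
We let $s_A(1)$ denote the consistency.

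Our upper bounds hold on all instances of error at most $\eta$. For lower bounds we follow Zhao and Zomaya in adding a *marker job*, whose size and prediction both equal a small $\epsilon>0$. If the error lies in $(1,\eta]$ and some job is larger than $\eta^2\epsilon$, the instance belongs to $\mathcal I_s$. The marker raises the optimal total completion time by at most $(n+1)\epsilon$ and the optimal makespan by at most $\epsilon$. It is excluded from all job counts below.

## 4 Single machine to minimize the total completion time

We first show that optimality at a small error has a price at every larger error, and then match that price.

**Theorem 4.1.** *Let $A$ be deterministic and $1\le a<2$. If $s_A(a)\le a$, then $s_A(\eta)\ge\sqrt{a\eta}$ for every $\eta\ge a$. In particular, if $s_A(a)\le a$ for all $a<2$, then $s_A(\eta)\ge\sqrt{2\eta}$ for every $\eta\ge2$.*

**Theorem 4.2.** *There are deterministic algorithms, not given $\eta$, with the following guarantees.*

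*(i) For each $a\ge1$, the algorithm $\mathrm{SWITCH}_a$ has smoothness at most $\eta$ for $\eta\le a$, and at most $\sqrt{a\eta}+1$ for $\eta>a$.*

*(ii) For every $\eta\ge1$, the algorithm SAFE-SWITCH has smoothness at most*
$$\min\Big\{\eta,\ \max\{78,\ \sqrt{2\eta}+6\}\Big\}.$$

**Theorem 4.3.** *For every $\eta\ge1$, there is a randomized algorithm $A$, given $\eta$, with*
$$s_A(\eta)\le2-\frac1{80\eta^4}.$$
*For every $\eta\ge2$, every randomized algorithm $A$ satisfies*
$$s_A(\eta)\ge2-4\left(\frac{1+2\ln\eta}{\eta^2-1}\right)^2.$$

*Remark 4.4.* Taking $\eta=a$ in Theorem 4.1 shows that its hypothesis means exactly that $A$ is optimal at error $a$. Hence a deterministic algorithm with bounded smoothness is suboptimal at every error below $2$. Since Round-Robin is $2$-competitive, no deterministic algorithm is optimal at all errors.

*Remark 4.5.* The guarantee of $\mathrm{SWITCH}_2$ is within $1$ of the lower bound everywhere, and it is smaller than $\eta$ for all $\eta>2+\sqrt3$. It exceeds $\eta$ on $(2,2+\sqrt3)$. SAFE-SWITCH removes this loss at the cost of a larger additive constant.

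The proofs are in Appendix A. Here we describe the algorithms and the main ideas.

$\mathrm{SWITCH}_a$ runs SPJF until some job $J_j$ has received $ap_j$ units of processing without finishing, and then runs SETF. Before the switch, each job receives at most $a$ times its prediction, while no job is smaller than $1/\eta$ times its prediction. The effective range of errors is therefore $a\eta$ rather than $\eta^2$, and the cost grows with the square root of this range.

SAFE-SWITCH delays the switch until it can certify that its ratio will not exceed the true error. This is in the spirit of threat-based algorithms (El-Yaniv et al., 2001; Benomar and Perchet, 2026). Index the jobs so that $p_1\le\dots\le p_n$, and for $v\in\mathbb R_{\ge0}^n$ put
$$S(v)=\sum_j(n-j+1)v_j,\qquad \Phi(v)=\sum_{i\le j}\min\{v_i,v_j\}.$$
These are the costs of SPJF and of the optimum on sizes $v$. Let $y_j(t)$ be the processing received by $J_j$ by time $t$, and define
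$$\alpha(t)=\max_j\frac{y_j(t)}{p_j},\qquad z_j^\theta(t)=\max\{y_j(t),\,p_j/\theta\}.$$
SAFE-SWITCH changes from SPJF to SETF at the first time $t$ when, with $\alpha=\alpha(t)$,
$$\alpha\ge2\quad\text{and}\quad S(z^\alpha(t))\le(\alpha-1)\,\Phi(z^\alpha(t)).\tag{1}$$
As long as the second condition fails, a certain non-decreasing quantity is confined to a window that depends on $\alpha$. The window eventually moves toward zero, which limits how long the switch can be delayed.

The lower bound attacks one run twice. The first attack uses error $a$. It is the attack of Zhao and Zomaya, with their fixed cut-off time replaced by an adaptive one. It shows that an optimal algorithm must process its first jobs almost sequentially. The second attack uses error $\eta$ and exploits that behavior.

The randomized algorithm shifts each job's position in SETF by independent noise of mean zero. No pair of jobs loses in expectation, and pairs of nearly equal size gain. We show that these gains are large enough on every instance.

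## 5 Parallel identical machines to minimize the makespan

Write $\mu=\eta^2$, and let $s^*(\eta)$ be the infimum of $s_A(\eta)$ over deterministic algorithms. Zhao and Zomaya (2026, Theorem 5.4) give a $\min\{\mu+\epsilon,2-1/m\}$-competitive algorithm for every $\epsilon>0$, so $s^*(\eta)\le\mu$.

**Theorem 5.1.** *Let $A$ be a deterministic algorithm, possibly using restarts, and let $\mu>1$.*

*(i) If $\mu\le7/6$, then $s_A(\eta)\ge\mu$, already on $18$ machines.*

*(ii) For every integer $k\ge2$ with $\mu\le k+1$,*
$$s_A(\eta)\ge\frac{\min\{1+k\mu,\ k+1+\mu\}}{k+1}.$$

For $\mu\ge2$, the matching algorithm is *Longest Predicted Job Size First (LPJF)*, which is list scheduling in non-increasing order of prediction.

**Proposition 5.2.** *LPJF is $\min\{1+\mu/3,2\}$-competitive.*

This proposition adapts the argument of Graham (1969) to the rule analyzed by Bampis et al. (2023) and Chen and Tan (2025). We include a proof for completeness and claim no novelty for it.

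**Corollary 5.3.** *The optimal smoothness is as in the last column below.*

| Range of $\mu=\eta^2$ | Bounds of Zhao and Zomaya | $s^*(\eta)$ |
|---|---|---|
| $1<\mu\le7/6$ | $(1+\mu)/2$ and $\mu$ | $\mu$ |
| $7/6<\mu<2$ | $(1+\mu)/2$ and $\mu$ | within a factor $23/21$ of $\min\{\mu,1+\mu/3\}$ |
| $2\le\mu\le3$ | $\max\{3/2,(2+\mu)/3\}$ and $2$ | $1+\mu/3$ |
| $\mu\ge3$ | $2-\Theta(1/\mu)$ and $2$ | $2$ |

The proofs are in Appendix B. Part (i) of Theorem 5.1 uses two job types, of nominal sizes $3$ and $2$, with counts that force a nominal load of at least $7$ on some machine. The adversary reveals a job as short only when this can no longer help its machine. The optimum collects three such jobs on one machine.

In part (ii), the adversary prevents every machine from finishing $k$ jobs before a common time. A chain of small exchanges lets the optimum free a whole machine. Without restarts, such bounds are closely related to the list scheduling examples of Achugbue and Chin (1981), and we make no priority claim for part (ii) in that model. Our contribution there is an adversary that also withstands restarts.

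## 6 Discussion

Three gaps remain. The deterministic single-machine trade-off is determined only up to an additive $1$, and the constants for SAFE-SWITCH are not optimized. The two bounds on the gain from randomization differ by a factor $O(\log^2\eta)$, and the randomized algorithm needs an upper bound on the error. For makespan, we do not determine $s^*(\eta)$ when $7/6<\eta^2<2$, and the two exact ranges use different algorithms.

## 7 Conclusions

On a single machine, deterministic optimality at small errors forces smoothness of order $\sqrt\eta$ at large errors, and preemption attains this rate with the best leading constant. Randomization removes the barrier of $2$ at every finite error. On identical machines, the optimal deterministic smoothness is now known exactly for small and large errors, and within $10\%$ in between.

## A Proofs for Section 4

**Notations.** Write $x_j=p_j^*$, so $Opt=\Phi(x)$. Vector inequalities and positive parts are coordinatewise. The function $\Phi$ is the minimum, over all job orders, of linear functions with coefficients in $\{1,\dots,n\}$. It is therefore monotone, positively homogeneous, superadditive, and $n$-Lipschitz in the $\ell_1$ norm. We have $S(p)=\Phi(p)$ and
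$$S(v)-\Phi(v)=\sum_{i<j}(v_i-v_j)^+,\qquad \Phi(v)=\int_0^\infty\frac{k_s(k_s+1)}2\,ds,\tag{2}$$
where $k_s=|\{j:v_j>s\}|$.

### Proof of Theorem 4.1

The case $\eta=1$ is trivial, so assume $\eta>1$. Asymptotic notation refers to $n\to\infty$ with $a$ and $\eta$ fixed.

**Adversarial strategy.** Present $n$ jobs with prediction $a$ and a marker of size $1/(2\eta^2)$. In the *reference run*, all $n$ jobs have size $a^2$. Since $s_A(a)\le a$, the algorithm finishes them. Let $C_1\le\dots\le C_n$ be their completion times, so $C_i\ge a^2i$.

For $0<c\le1$, the *cut at time $t$ with floor $c$* is the following instance. Jobs finished by time $t$ keep their sizes. Every other job gets size
$$\min\{a^2,\ \max\{y_j(t)+1/n,\ c\}\}.$$
This exceeds $y_j(t)$, so $A$ follows the reference run up to time $t$. The error of the cut is at most $a/c$.

**Step 1: the reference run starts almost sequentially.** Let $k(t)$ be the number of jobs finished by time $t$, and let $u(t)=\frac1n\sum_j\min\{y_j(t),1\}$. Take the first time $t$ at which
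$$(2+a)\,k(t)/n+a\,u(t)\ge2.$$
Several jobs may finish at exactly this time. Since $u$ is continuous, we can choose an integer $k$ with $k(t^-)\le k\le k(t)$ such that $b=k/n$ and $u=u(t)$ satisfy
$$(2+a)b+au=2+O(1/n).\tag{3}$$
As $u\le1$ and $a<2$, we have $k\ge1$ for large $n$. Put
$$T=\frac1n\sum_jy_j(t)\le\min\{t/n,\,a^2\},\qquad E=\frac2{n^2}\sum_{i\le k}(C_i-a^2i)\ge0.$$

Let $I$ be the cut at $t$ with floor $1$. Its error is exactly $a$. It lies in $\mathcal I_s$ if $a>1$ and in $\mathcal I_c$ if $a=1$, so $A(I)\le a\,Opt(I)$.

The jobs other than the first $k$ finish no earlier than $t$. At that time $J_j$ has at least $v_j=(1-y_j(t))^+$ work left. Since $v_j\in[0,1]$, we have $\min\{v_i,v_j\}\ge v_iv_j$, and so $2\Phi(v)\ge(\sum_jv_j)^2=n^2(1-u)^2$. From $A(I)\ge\sum_{i\le k}C_i+(n-k)t+\Phi(v)$ we obtain
$$\frac{2A(I)}{n^2}\ge a^2b^2+E+2(1-b)T+(1-u)^2.$$

Let $N(s)$ be the fraction of jobs with $y_j(t)>s$. For $1\le s<a^2$ we have $b\le N(s)\le u$, which gives $N(s)^2\le(b+u)N(s)-bu$. Also $\int_1^{a^2}N(s)\,ds=T-u$. By (2),
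$$\frac{2\,Opt(I)}{n^2}\le1+(b+u)(T-u)-(a^2-1)bu+O(1/n).$$

Substitute both bounds into $A(I)\le a\,Opt(I)$. The coefficient of $T$ is $2(1-b)-a(b+u)$, which is $O(1/n)$ by (3). What remains is
$$E+Q\le O(1/n),\qquad\text{where } Q=a^2b^2+a^3bu+au^2+(1-u)^2-a.$$
Set $d=(u-b)/(2+2a)$. By (3),
$$b=\frac1{1+a}-ad+O(1/n),\qquad u=\frac1{1+a}+(2+a)d+O(1/n).$$
When $Q$ is expanded in $d$, the constant and linear terms vanish, leaving
$$Q=(1+a)\big((2+a)^2-a^4\big)d^2+O(1/n).$$
The coefficient of $d^2$ is positive because $a^2<2+a$. Hence $d=o(1)$ and $E=O(1/n)$. That is,
$$k=\frac n{1+a}+o(n),\qquad\sum_{i\le k}(C_i-a^2i)=O(n).\tag{4}$$

**Step 2: the second attack.** Let $\rho=\sqrt{a\eta}$ and $\gamma=1/(1+\rho)\le1/(1+a)$. Consider the $\lceil\sqrt n\rceil$ largest indices not exceeding $\min\{k,\gamma n\}$. By (4), one of them, say $i$, satisfies
$$i=\gamma n+o(n),\qquad C_i\le a^2i+O(\sqrt n).$$
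By time $C_i$, the jobs other than the first $i$ have therefore received $O(\sqrt n)$ processing in total.

Let $I'$ be the cut at $C_i$ with floor $c=a/\eta$. For large $n$ its error lies in $(1,\eta]$, so $I'\in\mathcal I_s$. The sizes of those $n-i$ jobs, and their remaining work, are within $O(\sqrt n)$ of the constant vector $c$ in the $\ell_1$ norm. Since $a^2/c=\rho^2$,
$$\frac{2A(I')}{cn^2}\ge\rho^2(2\gamma-\gamma^2)+(1-\gamma)^2-o(1)=\frac{2\rho^2}{1+\rho}-o(1),$$
$$\frac{2\,Opt(I')}{cn^2}\le1+(\rho^2-1)\gamma^2+o(1)=\frac{2\rho}{1+\rho}+o(1).$$
Thus $s_A(\eta)\ge\rho$. Letting $a\uparrow2$ gives the last assertion. $\square$

### Proof of Theorem 4.2

Scale time so that $\Phi(p)=1$.

**Lemma A.1** (Layer inequality). *If $0\le v\le cp$, then $S(v)+\Phi(v)\le2\sqrt{c\,\Phi(v)}$.*

*Proof.* For $s\ge0$, let $k_s=|\{j:v_j>s\}|$ and $K_s=|\{j:cp_j>s\}|$. The second set contains the first. It consists of the last $K_s$ jobs, whose coefficients in $S$ are $1,\dots,K_s$. Hence
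$$S(v)\le\int_0^\infty\Big(k_sK_s-\frac{k_s(k_s-1)}2\Big)ds.$$
Using (2) and $k_s\le K_s$,
$$S(v)+\Phi(v)\le\int_0^\infty k_s(K_s+1)\,ds\le2\int_0^\infty\sqrt{\frac{k_s(k_s+1)}2\cdot\frac{K_s(K_s+1)}2}\,ds.$$
By Cauchy–Schwarz, this is at most $2\sqrt{\Phi(v)\Phi(cp)}$. $\square$

**Lemma A.2.** *Let $p/\theta\le z\le ap$ and $W=\Phi(z-p/\theta)$. Then*
$$\Phi(z)\ge\frac1\theta+W,\qquad S(z)\le\frac1\theta+2\sqrt{(a-1/\theta)W}-W.\tag{5}$$
*Consequently $S(z)\le\sqrt{a\theta}\,\Phi(z)$. If $W>0$, then also $1+S(z)/\Phi(z)\le2\sqrt{a/W}$.*

The first consequence is the unweighted single-machine bound of Ayalon and Cohen (2026). SAFE-SWITCH needs the finer form (5).

*Proof.* Superadditivity gives the first inequality in (5). Linearity of $S$ and Lemma A.1 give the second. With $\rho=\sqrt{a\theta}\ge1$, they imply
$$\rho\,\Phi(z)-S(z)\ge\Big(\sqrt{(\rho-1)/\theta}-\sqrt{(\rho+1)W}\Big)^2\ge0.$$
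They also imply $0\le S(z)-\Phi(z)\le2\sqrt{aW}-2W$. Dividing by $\Phi(z)\ge W$ proves the last claim. $\square$

**Lemma A.3** (Cost of switching). *Suppose an algorithm runs SPJF until the processing vector is $y$, and then runs SETF. If $z$ is positive and $y\le z\le x$, its ratio is at most $1+S(z)/\Phi(z)$. This includes the case $y=x$, in which no switch occurs.*

*Proof.* Let $D_{ij}$ be the total processing that $J_i$ and $J_j$ have received when the first of them finishes. The cost of the algorithm is $\sum_jx_j+\sum_{i<j}D_{ij}$.

Fix $i<j$ and let $w=\min\{x_i,x_j\}$. If $J_i$ has finished by the switch, then $D_{ij}=y_i=w+(y_i-x_j)^+$. Otherwise $y_j=0$. Under SETF, $J_i$ then waits until $J_j$ catches up with it, after which both are processed equally. So $D_{ij}=w+\max\{y_i,w\}=2w+(y_i-x_j)^+$.

In both cases $D_{ij}\le2w+(z_i-z_j)^+$. By (2), the cost is at most $2\Phi(x)+S(z)-\Phi(z)$. Divide by $\Phi(x)\ge\Phi(z)$. $\square$

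Now fix an instance of error at most $\eta$. If no switch occurs, Lemma A.2 bounds the ratio by $\eta$.

*Proof of part (i).* If $\eta\le a$, no switch occurs. Otherwise, let $y$ be the processing vector at the switch, or at the end if there is none. Then $y\le z^\eta\le x$ and $p/\eta\le z^\eta\le ap$. Lemmas A.2 and A.3 bound the ratio by $1+\sqrt{a\eta}$. $\square$

*Proof of part (ii).* The quantities in (1) are continuous in time, so the first time at which (1) holds is well defined if it ever holds. Let $t^*$ be the time of the switch, or the end of the schedule if there is none. Put $a=\alpha(t^*)\le\eta$, and let $R$ be the ratio on this instance.

**The bound $\eta$.** Suppose a switch occurs. At time $t^*$ we have $z^\eta\le z^a\le(\eta/a)z^\eta$. By (1),
$$S(z^\eta)\le S(z^a)\le(a-1)\Phi(z^a)\le\Big(\eta-\frac\eta a\Big)\Phi(z^\eta)\le(\eta-1)\Phi(z^\eta).$$
Lemma A.3 gives $R\le\eta$.

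**The square-root bound.** As in part (i),
$$R\le1+\sqrt{a\eta}.\tag{6}$$
We may therefore assume $a>2$. The function $W(t)=\Phi\big((y(t)-p/\alpha(t))^+\big)$ is non-decreasing.

Take any $t\le t^*$ with $\alpha=\alpha(t)>2$. Then $S(z^\alpha)\ge(\alpha-1)\Phi(z^\alpha)$. This holds before $t^*$ because (1) fails, and at $t^*$ by continuity. Applying (5) with both parameters equal to $\alpha$,
$$\frac1\alpha+2\sqrt{\alpha W(t)}-W(t)\ge(\alpha-1)\Big(\frac1\alpha+W(t)\Big).$$
This rearranges to $(\sqrt{\alpha W(t)}-1)^2\le2/\alpha$, or
$$\frac1{\sqrt\alpha}-\frac{\sqrt2}\alpha\le\sqrt{W(t)}\le\frac1{\sqrt\alpha}+\frac{\sqrt2}\alpha.\tag{7}$$
In particular $W(t^*)>0$. Since $\eta\ge a$, we have $\Phi(z^\eta(t^*)-p/\eta)\ge W(t^*)$. Lemmas A.2 and A.3 now give
$$R\le2\sqrt{a/W(t^*)}.\tag{8}$$

**Case 1 ($a\ge8$).** Applying (7) at a time when $\alpha=8$ gives $W(t^*)\ge1/32$. The upper bound in (7) at $t^*$ then forces $a<47$, because $1/\sqrt{47}+\sqrt2/47<1/\sqrt{32}$. By (8), $R<2\sqrt{47\cdot32}<78$.

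**Case 2 ($2<a<8$).** Write $a=2(1+h)^2$ with $0<h<1$. By (7) and (8),
$$R\le4(1+h)^3/h.$$
This function of $h$ is convex, and it is below $78$ at $h=1/15$ and at $h=1$. So $R<78$ when $h\ge1/15$. When $h<1/15$, we have $hR\le4(16/15)^3<5$. Then either $R\le\sqrt{2\eta}$, or (6) gives
$$R\le1+\sqrt{2\eta}+h\sqrt{2\eta}\le1+\sqrt{2\eta}+hR<\sqrt{2\eta}+6.\qquad\square$$

### Proof of Theorem 4.3

Write $\mu=\eta^2$.

**The algorithm.** Let $q_j=p_j/\eta$, so that $q_j\le x_j\le\mu q_j$. Draw $U_j$ uniformly from $[-q_j,q_j]$, independently for each job. The algorithm keeps a virtual clock $\tau$ that starts at $0$.

When $\tau$ reaches $q_j+U_j$, the clock pauses and $J_j$ runs alone for $q_j$ time. While the clock advances, every started and unfinished job receives one unit of processing per unit of $\tau$. If there is no such job, the clock advances at no cost.

By virtual time $\tau$, job $J_j$ has received
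$$g_j(\tau)=\min\{x_j,\tau-U_j\}\cdot\mathbf 1[\tau-U_j\ge q_j].$$
It finishes at virtual time $T_j=x_j+U_j\ge0$. Its real completion time is at most $x_j+\sum_{i\ne j}g_i(T_j)$.

**The gain of a pair.** Fix $\tau\ge0$ and let $V=\tau-U_j$. Then $\min\{x_j,V\}-g_j(\tau)=V\mathbf 1[V<q_j]$. Its expectation is $(q_j^2-(\tau-q_j)^2)/(4q_j)\ge0$ for $\tau\le2q_j$, and zero otherwise. Hence
$$\mathbb E\,g_j(\tau)\le\mathbb E\min\{x_j,\tau-U_j\}.$$

Take two jobs with $d=x_j-x_i\ge0$, and put $Z=U_i-U_j$. By independence and $\mathbb EZ=0$,
$$\mathbb E[g_j(T_i)+g_i(T_j)]\le\mathbb E\min\{x_j,x_i+Z\}+\mathbb E\min\{x_i,x_j-Z\}=2x_i-2\,\mathbb E(Z-d)^+.$$
If $d\le q_j/4$, Jensen's inequality in $U_i$ gives
$$2\,\mathbb E(Z-d)^+\ge2\,\mathbb E(-U_j-d)^+=\frac{(q_j-d)^2}{2q_j}\ge\frac{9x_j}{32\mu}.\tag{9}$$

**Summing the gains.** Let $\lambda=1+1/(4\mu)$. For each integer $k$, let $n_k$ count the jobs with size in $[\lambda^k,\lambda^{k+1})$. Two jobs in the same class have $d\le x_j/(4\mu)\le q_j/4$, so (9) applies to them. With $X=\sum_jx_j$ and $G=\sum_kn_k^2\lambda^k$,
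$$2\,Opt-A(I)\ge X+\frac9{32\mu}\sum_k\binom{n_k}2\lambda^k\ge\frac X2+\frac{9G}{64\mu}.\tag{10}$$

Put $w_k=n_k\lambda^{k/2}$. Using $2w_kw_l\le w_k^2+w_l^2$,
$$Opt\le\frac X2+\frac\lambda2\sum_{k,l}w_kw_l\lambda^{-|k-l|/2}\le\frac X2+\frac\lambda2\cdot\frac{\sqrt\lambda+1}{\sqrt\lambda-1}\,G\le\frac X2+\frac{45\mu}4G.$$
The last step uses $\lambda\le5/4$ and $\frac{\sqrt\lambda+1}{\sqrt\lambda-1}=4\mu(\sqrt\lambda+1)^2\le18\mu$. The right side of (10) is therefore at least $Opt/(80\mu^2)$, which proves the upper bound.

**The lower bound.** Let $\mu\ge4$ and $q=(1+\ln\mu)/(\mu-1)$, so that $1/\mu\le q<1$. Put $L=q+\ln\mu$, so that $L+1=\mu q$. Present $n$ jobs with prediction $\eta q$, and a marker. Draw their sizes independently with survival function
$$N(s)=\Pr[x_j>s]=\begin{cases}1,&s<q,\\(1-q)e^{-(s-q)},&q\le s\le L,\\(1-q)/\mu,&L<s<L+1,\\0,&s\ge L+1.\end{cases}$$
Almost surely, the instance lies in $\mathcal I_s$ and has error at most $\eta$. Direct integration shows that for every $\sigma\ge0$,
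$$\Pr[x_j\le\sigma]\le\int_0^\sigma N(s)\,ds=\mathbb E\min\{x_j,\sigma\},\tag{11}$$
with equality on $[q,L]$ and on $[L+1,\infty)$.

Fix the random choices of the algorithm, a time $t$, and all sizes except $x_j$. Let $\sigma$ be the processing that $J_j$ would receive by time $t$ if its size were $\mu q$. For its actual size, it receives $\min\{x_j,\sigma\}$ by time $t$, and it is finished exactly when $x_j\le\sigma$. By (11), the probability that $J_j$ is finished is at most its expected processing.

Summing over $j$, at most $t$ jobs are finished by time $t$ in expectation. So the expected cost is at least $\int_0^n(n-t)\,dt=n^2/2$. On the other hand, $\mathbb E\,Opt=\frac{n^2}2\int_0^\infty N(s)^2ds+O(n)$, and
$$\int_0^\infty N(s)^2\,ds=\frac{1+q^2}2+\frac{(1-q)^2}{2\mu^2}\le\frac{1+2q^2}2.$$
Averaging $A(I)\le s_A(\eta)\,Opt(I)$ over the distribution and letting $n\to\infty$ gives $s_A(\eta)\ge2/(1+2q^2)\ge2-4q^2$. $\square$

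## B Proofs for Section 5

**Notations.** A *run* is an interval during which a machine processes one job, from its start or restart until its completion or cancellation. Runs of the marker are ignored.

### Proof of Theorem 5.1(i)

**Adversarial strategy.** Use $18$ machines, $15$ jobs of nominal size $3$, and $32$ jobs of nominal size $2$, together with a marker. Call these 3-jobs and 2-jobs. Their total nominal size is $109=6\cdot18+1$. A job of nominal size $q$ has prediction $\eta q$. It will be either *short*, with size $q$, or *long*, with size $\mu q$.

A run is *counted* if it lasts at least the nominal size of its job. A counted run of a 3-job is *late* if its machine has an earlier counted run of a 3-job. A counted run of a 2-job is *late* if its machine has at least two earlier counted runs of 2-jobs.

The adversary fixes the size of a job when one of its runs first reaches the nominal size, handling simultaneous events one at a time. It has a quota of one short 3-job and two short 2-jobs.

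- If the run is late, the job is short.
- Otherwise the job is long, unless this would leave too few undecided jobs of its type to meet the quota. In that case the job is short and is called *forced*.

These decisions agree with everything the algorithm has observed. We may assume that the algorithm finishes all jobs. The number $F$ of forced jobs is at most $3$. Moreover, if the jobs whose first counted run is late already meet the quota of their type, then no job of that type is forced.

**The optimum.** Place one short 3-job and two short 2-jobs on one machine. Place the other 3-jobs in pairs on $7$ machines, and the other 2-jobs in triples on $10$ machines. Since $6\mu\le7$, we get $Opt\le7+\epsilon$.

**The algorithm.** Suppose its makespan is less than $7\mu$. Let $\ell_i$ be the sum of the nominal sizes over the counted runs on machine $i$. Since $7\mu<9$, we have $\ell_i\le8$. Let $K$ be the number of cancelled counted runs. Every completing run is counted, so
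$$\sum_i(\ell_i-6)\ge1+2K.$$

Call a counted run *cheap* if it is cancelled or belongs to a forced job. There are $K+F$ cheap runs. A counted run that is neither cheap nor late completes a long job. We claim that machine $i$ has at least $\ell_i-6$ cheap runs.

**Case 1 ($\ell_i=7$).** The nominal sizes are $3,2,2$, and no run is late. If none were cheap, the machine would work for $7\mu$ time.

**Case 2 ($\ell_i=8$).** The nominal sizes are $3,3,2$ or $2,2,2,2$. In both cases exactly two runs are not late. If either were not cheap, the machine would work for at least $8+2(\mu-1)\ge7\mu$ time.

This proves the claim. With $D=\sum_i(6-\ell_i)^+$, it gives
$$1+2K+D\le\sum_i(\ell_i-6)^+\le K+F.$$
Hence $F\ge1$ and $K+D\le2$.

Call a machine *regular* if $\ell_i=6$ and each of its counted runs is the first counted run of its job. Exactly $K$ counted runs are not the first of their job. So at most $(K+F)+D+K\le7$ machines are not regular. They carry at most $14$ counted runs of 3-jobs and at most $28$ counted runs of 2-jobs.

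A regular machine has nominal sizes $3,3$ or $2,2,2$. Since there are $15$ and $32$ jobs of the two types, at least one regular machine has the first pattern and at least two have the second. On each of these machines, the last counted run is late and is the first counted run of its job. Such jobs therefore meet both quotas, so $F=0$, a contradiction.

The ratio is thus at least $7\mu/(7+\epsilon)$. Let $\epsilon\to0$. $\square$

### Proof of Theorem 5.1(ii)

Let $\nu=\min\{\mu,k/(k-1)\}$ and $H=1+(k-1)\nu\le k+1$. Fix a positive integer $N$ and put $\delta=(\nu-1)/N$. Give each machine a list of $k$ entries:

- For each $i=0,\dots,N-1$, group $i$ consists of $k(k+1)$ machines. Their entries are $1+i\delta$, $\nu-i\delta$, and $k-2$ copies of $\nu$.
- There are also $k+1$ *special* machines, all of whose entries equal $\nu$.

All entries lie in $[1,\mu]$, and every list sums to at least $H$. Sort each list in non-decreasing order. Let $m$ be the total number of machines. Present $km+1$ jobs with prediction $\eta$, and a marker.

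**Adversarial strategy.** Each job $J_j$ has a tentative size $L_j$, initially $1$. Suppose a run of $J_j$ reaches length $1$ and is the $r$-th run to do so on its machine. The adversary replaces $L_j$ by the maximum of $L_j$ and the $r$-th entry of that machine. After this update, the job finishes when the run reaches length $L_j$. The rule is used up to time $H-\delta<k+1$, so $r\le k$ throughout.

Completing $k$ jobs on one machine would take at least the sum of its list. By time $H-\delta$, each machine has therefore completed at most $k-1$ jobs, and it has at most one run in progress. Hence some job $J$ is neither finished nor running.

Give $J$ size $\mu$, and give every other job its current tentative size. Tentative sizes never decrease and never exceed $\mu$, so this agrees with the history. The error is $\eta$, and the makespan of the algorithm is at least $H-\delta+\mu$.

**The optimum.** Each entry is used in at most one update. Thus the $km$ jobs other than $J$ can be matched to the $km$ entries so that no job exceeds its entry. It suffices to pack the entries together with $J$.

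Each machine in group $i$ gives up its entry $1+i\delta$ and receives an entry $1+(i+1)\delta$. The new entry comes from group $i+1$, or from the special machines when $i=N-1$. The load of the machine becomes $H+\delta$.

The special machines are now empty, and $k(k+1)$ entries equal to $1$ are left over from group $0$. Place these on $k$ special machines, $k+1$ per machine, and place $J$ on the last one. Since $\mu\le k+1$, we get $Opt\le k+1+\delta+\epsilon$.

Letting $N\to\infty$ and $\epsilon\to0$ gives $s_A(\eta)\ge(H+\mu)/(k+1)$, which is the stated bound. $\square$

### Proofs of Proposition 5.2 and Corollary 5.3

*Proof of Proposition 5.2.* Scale so that $Opt=1$. Let $J_\ell$ finish last, let $B$ be its start time, and put $q=p_\ell/\eta$. We may assume $B>0$. During $[0,B)$ every machine is busy with jobs that precede $J_\ell$ in the list, so $B\le1$. Also $p_\ell^*\le\min\{1,\mu q\}$. This proves the bound if $\mu\ge3$ or $q\le1/3$.

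Suppose that $\mu<3$ and $q>1/3$. The jobs up to and including $J_\ell$ all have size at least $q$. There are more than $m$ of them, so $q\le1/2$. Give such a job weight $1$ if its size exceeds $1-q$, and weight $1/2$ otherwise. Every machine of an optimal schedule carries weight at most $1$.

If $B>1-q$, then before time $B$ every machine of LPJF starts either two of these jobs or one of weight $1$. Together with $J_\ell$, their total weight exceeds $m$, which is impossible. Hence $B\le1-q$, and the makespan is at most
$$1+(\mu-1)q\le\frac{1+\mu}2\le1+\frac\mu3.\qquad\square$$

*Proof of Corollary 5.3.* The upper bounds are $s^*(\eta)\le\mu$ and Proposition 5.2. Theorem 5.1(i) gives the first row. Part (ii) with $k=2$ gives the third row, and monotonicity of $s_A$ then gives the fourth.

For the second row, part (ii) gives the lower bounds $(1+3\mu)/4$ on $(7/6,3/2]$, $1+\mu/4$ on $[3/2,8/5]$, and $(1+2\mu)/3$ on $[8/5,2)$. The ratios of the upper bound to these lower bounds are at most $12/11$, $23/21$, and $23/21$, respectively. $\square$
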